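\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{One energy identity for the evolutionary dynamics of cooperation with probabilistic corrupt enforcers and violators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bribery weakens punishment, but it need not destroy cooperation. Liu, Chen, and Szolnoki showed this for a public goods game with corruptible pool punishers. When their replicator system has an interior equilibrium, this point is stable, a center, or unstable according as the expected loss of a defector is smaller than, equal to, or larger than the expected bribe of a punisher. In the last case the boundary is a stable heteroclinic cycle, provided that rare punishers outperform defectors. Here we derive all of these statements from one identity. In suitable coordinates the system is an oscillator whose friction is proportional to the difference between bribe and loss, so its energy decreases, is conserved, or increases. The argument is global, and it needs no linearization, stability criterion for heteroclinic cycles, or classification of planar systems. We also determine the stability of the isolated boundary equilibria without center manifolds.
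\end{abstract}

\section{Introduction}

Sanctioning institutions are a standard answer to the question of why selfish individuals contribute to a common good. In the public goods game (PGG) they are modeled by pool punishment~\cite{Sigmund10}, and their effect can be undermined when offenders are able to bribe the enforcers~\cite{Abdallah14,Muthukrishna17}. Liu et al.~\cite{Liu19} studied a population of cooperators, defectors, and pool punishers in which bribes are offered and accepted at random. Their main result gives conditions under which the three strategies coexist at a stable equilibrium, oscillate on closed orbits, or approach a heteroclinic cycle.

The proof in~\cite{Liu19} uses a different method for each outcome. Stable coexistence comes from the Jacobian matrix, and closed orbits from separation of variables. Stability of the heteroclinic cycle comes from six eigenvalues and a quoted criterion (see~\cite{Hofbauer94} for such criteria). Two degenerate boundary equilibria are treated by center manifold reductions.

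Since the payoffs are affine in the frequencies, the general theory of three-strategy games also applies. The shortest earlier argument known to us is the one for Zeeman's theorem on rock-scissors-paper games~\cite{Zeeman80}, presented in~\cite[Sec.~7.7]{HS98}. It first constructs a projective transformation that brings the payoff matrix into a normal form, and then applies a Lyapunov function of product type. That theorem assumes a cyclic flow on the boundary, which already fails in the example of stable coexistence in~\cite{Liu19}. The other cases are covered by Bomze's classification~\cite{Bomze83}, which rests on the equivalence with planar Lotka--Volterra equations and on the absence of limit cycles for them~\cite{Hofbauer81}.

In this work we give a direct proof that applies whenever the interior equilibrium exists. It consists of one substitution and one differentiation, and the three outcomes are the three possible signs of the derivative. The ingredients have well-known sources. The substitution was used by Hauert et al.~\cite{Hauert02} for optional PGGs, and a similar reduction was applied to reward funds by Sasaki and Unemi~\cite{Sasaki11}. Liu et al.\ use it in the conservative case to obtain a first integral. Lyapunov functions that are sums of two one-variable integrals go back to Volterra and are standard for predator-prey systems~\cite{Hsu78,Harrison79}, and our treatment of limit points is LaSalle's~\cite{LaSalle60}. What we add is the observation that this first integral, with suitable weights, stays monotone outside the conservative case. It then controls the interior equilibrium and the boundary at once. The main result is Theorem~\ref{main}. The theorems after it concern the boundary equilibria and are not used in its proof.

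\section{Model and method}

\subsection{Public goods game}

We recall the model of~\cite{Liu19}. Groups of $N$ players are sampled from an infinite well-mixed population. Cooperators ($C$) and punishers ($P$) each invest $c>0$, and defectors ($D$) do not invest. The investments are multiplied by $r$, where $1<r<N$, and shared by the group. A punisher also pays $G>0$ for the sanctioning institution. A defector offers a bribe with probability $q$, and a punisher is willing to take it with probability $p$. If both happen, the defector loses $h$ and the punisher gains $b$. Otherwise this punisher fines the defector $B$. With $N_C$, $N_D$, and $N_P$ co-players of the three types, the payoffs are
\begin{align*}
\pi_C&=\frac{rc}{N}(N_C+N_P+1)-c,\\
\pi_D&=\frac{rc}{N}(N_C+N_P)-[(1-pq)B+pqh]N_P,\\
\pi_P&=\pi_C-G+pqbN_D.
\end{align*}
We abbreviate
\[
k=c-\frac{rc}{N}>0,\qquad a=(N-1)[(1-pq)B+pqh],\qquad m=(N-1)pqb,\qquad \delta=a-m .
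\]
Thus $a$ is the expected loss of a defector among punishers, and $m$ is the expected bribe income of a punisher among defectors. We assume $a,m>0$, as the formulas of~\cite{Liu19} also require.

\subsection{Replicator equation}

The frequencies $x,y,z$ of $C,D,P$ lie in the simplex $S_3=\{x,y,z\ge0,\ x+y+z=1\}$ and obey
\begin{equation}\label{rep}
\dot x=x(P_C-\bar P),\qquad \dot y=y(P_D-\bar P),\qquad \dot z=z(P_P-\bar P),
\end{equation}
where $P_i$ is the mean of $\pi_i$ and $\bar P=xP_C+yP_D+zP_P$. The means of $N_D$ and $N_P$ are $(N-1)y$ and $(N-1)z$, so
\begin{equation}\label{diff}
P_D-P_C=k-az,\qquad P_P-P_C=my-G .
\end{equation}

The interior of $S_3$ and each edge are invariant. Stability is understood relative to $S_3$. A compact invariant set is \emph{stable} if it has arbitrarily small forward invariant neighborhoods, and \emph{asymptotically stable} if it also attracts all nearby orbits. Limit points and limit sets refer to $t\to+\infty$. We use the elementary fact that limit sets are nonempty, compact, and invariant.

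\section{Theoretical analysis}

\subsection{Equilibrium points}

Put $\beta=k/a$ and $\mu=G/m$. On the edge $DP$ the difference $P_P-P_D$ equals
\[
\ell(z)=m(1-z)+az-k-G .
\]
This affine function has slope $\delta$, and
\begin{equation}\label{ell}
\ell(0)=m-k-G,\qquad \ell(\beta)=m(1-\beta-\mu),\qquad \ell(1)=a-k-G .
\end{equation}
For $\delta\ne0$ we denote its zero by $\alpha=(k+G-m)/\delta$. The numbers $\alpha,\beta,\mu$ are those of~\cite{Liu19}.

\begin{theorem}\label{equil}
Unless $a=m=k+G$, system~\eqref{rep} has at most five equilibria. They are the three vertices, the point $F=(0,1-\alpha,\alpha)$ if $\delta\neq0$ and $0<\alpha<1$, and the interior point $E=(1-\beta-\mu,\mu,\beta)$ if $\beta+\mu<1$.
\end{theorem}

\begin{proof}
An interior point is an equilibrium exactly when both differences in~\eqref{diff} vanish, that is, when $z=\beta$ and $y=\mu$. The other equilibria are read off from the equations on the edges:
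\begin{equation}\label{edges}
CD:\ \dot y=ky(1-y),\qquad DP:\ \dot z=z(1-z)\ell(z),\qquad PC:\ \dot x=Gx(1-x).
\end{equation}
Here $\ell$ vanishes identically only if $a=m=k+G$.
\end{proof}

This is Theorem~3.1 of~\cite{Liu19}. In the excluded case $\alpha$ is undefined and the whole edge $DP$ is at rest.

\subsection{Stability analysis of equilibria}

Let $s=y/(x+y)$ be the share of defectors among the non-punishers, so that $y=s(1-z)$. The coordinates $(s,z)$ identify $S_3\setminus\{P\}$ with $[0,1]\times[0,1)$, and the interior of $S_3$ with the open unit square. From~\eqref{rep} we have
\[
\dot s=s(1-s)(P_D-P_C),\qquad \dot z=z(1-z)\,[(P_P-P_C)-s(P_D-P_C)],
\]
and inserting~\eqref{diff} gives
\begin{equation}\label{square}
\dot s=-a\,s(1-s)(z-\beta),\qquad \dot z=z(1-z)\,[s\ell(z)-G(1-s)].
\end{equation}

\subsubsection{The case with an interior equilibrium point}

The following theorem is the main result of~\cite{Liu19} in global form. It contains the criterion for stability of $E$ in Sec.~3.2.1 of that paper, together with its Theorems~3.3 and~3.4.

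\begin{theorem}\label{main}
Suppose that $\beta+\mu<1$.
\begin{enumerate}
\item[\rm(i)] If $\delta<0$, then $E$ is asymptotically stable and attracts every interior orbit.
\item[\rm(ii)] If $\delta=0$, then $E$ is a center, and every other interior orbit is periodic and surrounds $E$.
\item[\rm(iii)] If $\delta>0$, then $E$ is unstable, and the boundary $\partial S_3$ is asymptotically stable and attracts every orbit other than $E$.
\end{enumerate}
In particular, if $a>m>k+G$, then $\partial S_3$ is an asymptotically stable heteroclinic cycle $C\to D\to P\to C$.
\end{theorem}

\begin{proof}
Put $n=m(1-\beta)>0$ and $\sigma=\mu/(1-\beta)\in(0,1)$, so that $E$ is the point $(s,z)=(\sigma,\beta)$. Since $G=n\sigma$ and $\ell(z)=n-G+\delta(z-\beta)$, system~\eqref{square} reads
\begin{equation}\label{osc}
\frac{\dot s}{s(1-s)}=-a(z-\beta),\qquad \frac{\dot z}{z(1-z)}=n(s-\sigma)+\delta s(z-\beta).
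\end{equation}
Define the energy
\[
H(s,z)=n\int_\sigma^s\frac{u-\sigma}{u(1-u)}\,du+a\int_\beta^z\frac{u-\beta}{u(1-u)}\,du .
\]
In its derivative along~\eqref{osc} the terms $\mp an(s-\sigma)(z-\beta)$ cancel, and we are left with
\begin{equation}\label{key}
\boxed{\ \dot H=\delta\,a\,s\,(z-\beta)^2 .\ }
\end{equation}

The function $H$ vanishes at $E$ and increases strictly along every ray from $E$ in the square. It tends to $+\infty$ at the boundary, because both integrals are nonnegative and diverge at $0$ and $1$. Hence the sets $U_R=\{H\le R\}$, $R>0$, are compact neighborhoods of $E$. They shrink to $E$ as $R\to0$, and their complements in $S_3$ are neighborhoods of $\partial S_3$ that shrink to $\partial S_3$ as $R\to\infty$.

Let $\delta=0$. Each level set $\{H=R\}$ is invariant and compact, and it meets every ray from $E$ exactly once. It is therefore a closed curve around $E$ without equilibria, that is, a periodic orbit. This proves (ii).

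For $\delta\neq0$, the only possible interior limit point of an orbit is $E$. Indeed, $H$ is monotone along the orbit, so it is constant on the orbit through any interior limit point. On the latter orbit $z\equiv\beta$ by~\eqref{key}, and then $s\equiv\sigma$ by~\eqref{osc}.

If $\delta<0$, each $U_R$ is forward invariant. So $E$ is stable, and all limit points of an interior orbit are interior and hence equal to $E$. This proves (i).

If $\delta>0$, each $S_3\setminus U_R$ is forward invariant. So $\partial S_3$ is stable, and an orbit other than $E$ stays away from $E$. All its limit points therefore lie on $\partial S_3$. This proves (iii).

Finally, $a>m>k+G$ gives $\delta>0$ and $\beta+\mu<(k+G)/m<1$, so (iii) applies. It also gives $\ell>0$ on $[0,1]$ by~\eqref{ell}, so the edges in~\eqref{edges} form the stated cycle.
\end{proof}

\begin{remark}
The inequality in Theorem~3.4 of~\cite{Liu19} is $\min\{a,m\}>k+G$, and that theorem is stated and proved under the standing assumption $\delta>0$. Together these say $a>m>k+G$. The other properties of $E$ noted in~\cite{Liu19} are also visible in~\eqref{osc}. The linear part has trace $\delta\beta\mu$ and positive determinant. In the variables $X=\log\frac{s}{1-s}$ and $Z=\log\frac{z}{1-z}$ the system is
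\[
\dot X=-H_Z,\qquad \dot Z=H_X+\frac{\delta s}{a}H_Z,
\]
which is Hamiltonian for $\delta=0$ and has a friction term otherwise.
\end{remark}

We turn to the boundary equilibria. The case $m=k+G$ of the next statement is Theorem~3.2 of~\cite{Liu19}, which was obtained there from a center manifold.

\begin{theorem}\label{bdry}
Suppose that $\beta+\mu<1$. Then $C$, $P$, and $F$ (if it exists) are unstable. The vertex $D$ is unstable if $m\ge k+G$ and asymptotically stable if $m<k+G$.
\end{theorem}

\begin{proof}
By~\eqref{edges}, the points $C$ and $P$ repel along an edge, and so does $F$ if $\delta>0$. If $\delta<0$, then $F$ is unstable by Theorem~\ref{main}(i). If $m\ge k+G$, then $\ell(0)\ge0$ and $\ell(\beta)>0$. Thus $\ell>0$ on $(0,\beta]$, and $D$ repels along $DP$. If $m<k+G$, the linear part of~\eqref{square} at $D$ is diagonal with the negative entries $-k$ and $\ell(0)$.
\end{proof}

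For $\delta>0$ we can also say which part of the boundary is approached. This accounts for the numerical observations in Secs.~4.3 and~4.4 of~\cite{Liu19}.

\begin{theorem}\label{limit}
Suppose that $\beta+\mu<1$ and $\delta>0$, and consider the interior orbits other than $E$. If $m>k+G$, each has the whole cycle $\partial S_3$ as its limit set. If $m<k+G$, exactly one converges to $F$ and all the others converge to $D$.
\end{theorem}

\begin{proof}
The limit set $\omega$ of such an orbit lies in $\partial S_3$. Let $V$ be $P$ or $C$, or also $D$ when $m>k+G$. Since $\ell(1)>\ell(\beta)>0$, the flow~\eqref{edges} enters $V$ along one edge and leaves it along the other. The invading strategy earns strictly more than the average near $V$, so the orbit does not converge to $V$.

If $V\in\omega$, the frequency of $V$ must therefore fall through a fixed level $\theta<1$, chosen close to $1$, at arbitrarily late times. Hence $\omega$ contains a point where this frequency equals $\theta$ and has nonpositive derivative. Such a point lies on the outgoing edge, so $\omega$ contains this edge and the next vertex.

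Every boundary orbit except $F$ tends to a vertex, so $\omega$ contains a vertex unless $\omega=\{F\}$. For $m>k+G$ there is no $F$, and we obtain $\omega=\partial S_3$. For $m<k+G$ we obtain $\omega=\{F\}$ or $D\in\omega$, and the latter means $\omega=\{D\}$ by Theorem~\ref{bdry}. In this case $\ell(0)<0<\ell(\beta)$, so $0<\alpha<\beta$. By~\eqref{square}, $F$ is a saddle with eigenvalue $\delta\alpha(1-\alpha)>0$ along the edge and $a(\alpha-\beta)<0$ transverse to it. Exactly one branch of its stable manifold lies in the interior.
\end{proof}

\subsubsection{The case without an interior equilibrium point}

\begin{theorem}\label{none}
Suppose that $\beta+\mu\ge1$, and exclude $a=m=k+G$. If $m>k+G$, then $F$ exists, is asymptotically stable, and attracts every interior orbit. If $m\le k+G$, then $D$ is asymptotically stable and attracts every interior orbit. In both cases all other equilibria are unstable.
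\end{theorem}

\begin{proof}
The last assertion follows from the first two. By~\eqref{ell} we have $\ell(\beta)\le0$.

(1) Let $m>k+G$, that is, $\ell(0)>0$. Then $\delta<0$ and $0<\alpha\le\beta$. The equation $\ell(\alpha)=0$ says $m(1-\alpha)=G+a(\beta-\alpha)>0$, so $\alpha<1$ and $F$ exists. On the invariant set $(0,1]\times(0,1)$ define
\[
K(s,z)=-G\log s+a\int_\alpha^z\frac{u-\alpha}{u(1-u)}\,du .
\]
This function is nonnegative, vanishes only at $F$, and has compact sublevel sets. From~\eqref{square} and $\ell(z)=\delta(z-\alpha)$ we get
\begin{equation}\label{Kdot}
\dot K=\delta\,a\,s\,(z-\alpha)^2-aG(\beta-\alpha)(1-s)\le0 .
\end{equation}
On an orbit with constant $K$ we have $z\equiv\alpha$, and then $s\equiv1$ by~\eqref{square}. The claim follows as in Theorem~\ref{main}(i).

(2) Let $m\le k+G$, that is, $\ell(0)\le0$. Since $\ell\not\equiv0$, we have $\ell<0$ on $(0,\beta)$. In the region $s>0$, $z<\min\{\beta,1\}$, system~\eqref{square} gives $\dot s\ge0\ge\dot z$, and the only equilibrium is $D$. All orbits in this region thus converge monotonically to $D$, which is therefore asymptotically stable. Suppose that an interior orbit never enters the region. Then $z\ge\beta$, and hence $s\le s(0)<1$, for all $t\ge0$. But
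\[
\frac{d}{dt}\Big[\log\frac{z}{1-z}-\frac{\delta}{a}\log(1-s)\Big]=s\ell(\beta)-G(1-s)\le-G(1-s(0)).
\]
As $\log(1-s)$ is bounded, this forces $z\to0$, a contradiction.
\end{proof}

\begin{remark}
In two borderline cases with $\delta<0$, Sec.~3.2.2 of~\cite{Liu19} calls the attractor of Theorem~\ref{none} unstable. These are $D$ when $m=k+G$, and $F$ when $\beta+\mu=1$. Those statements hold in the plane $x+y+z=1$, but the escaping orbits have a negative frequency. For $D$, the edge equation $\dot z=\delta z^2(1-z)$ repels on the side $z<0$. For $F$ we have $\alpha=\beta$, so~\eqref{Kdot} remains valid for $s>1$, that is, for $x<0$. An orbit starting at $(1+\varepsilon,\alpha)$ has $K\le-G\log(1+\varepsilon)<0$. If it stayed near $F$, the argument in (1) would make it converge to $F$, where $K=0$, which is impossible.
\end{remark}

\section{Numerical examples}

Table~\ref{tab} applies the theorems to the five parameter sets simulated in~\cite{Liu19}. All have $N=5$, $r=3$, $c=1$, and $G=B=0.5$, so $k+G=0.9$. The outcomes agree with those simulations. In the first row $a<k+G<m$, so $F$ exists and the boundary is not a cycle. This example lies outside the rock-scissors-paper class, but it needs no separate treatment in Theorem~\ref{main}.

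\begin{table}[ht]
\centering\small
\begin{tabular}{cccccccl}
\hline
Figure in \cite{Liu19} & $h$ & $b$ & $pq$ & $a$ & $m$ & $\beta+\mu$ & Nonconstant interior orbits\\
\hline
1 & 0.1 & 0.8 & 0.8 & 0.72 & 2.56 & 0.75 & tend to $E$ (Theorem~\ref{main})\\
2 & 0.4 & 0.4 & 1 & 1.60 & 1.60 & 0.56 & are periodic (Theorem~\ref{main})\\
3 & 0.4 & 0.4 & 0.8 & 1.68 & 1.28 & 0.63 & tend to the cycle (Theorem~\ref{main})\\
4 & 0.4 & 0.2 & 1 & 1.60 & 0.80 & 0.88 & tend to $D$, except one (Theorem~\ref{limit})\\
5 & 0.1 & 0.8 & 1 & 0.40 & 3.20 & 1.16 & tend to $F$ (Theorem~\ref{none})\\
\hline
\end{tabular}
\caption{The five examples of~\cite{Liu19}. The values of $\beta+\mu$ are rounded.}\label{tab}
\end{table}

\section{Conclusions}

When the interior equilibrium exists, stationary coexistence, periodic oscillation, and attraction to the boundary all follow from the identity~\eqref{key}. The small sublevel sets of $H$ decide the stability of the equilibrium, and the large ones decide the stability of the boundary. This explains why the trace of the Jacobian at $E$ and the eigenvalue ratios at the vertices, computed separately in~\cite{Liu19}, lead to the same threshold $(1-pq)B+pqh=pqb$.

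The phase portraits themselves belong to the known classification of three-strategy games~\cite{Zeeman80,Bomze83}, and our contribution is the short proof. For Theorem~\ref{main} no projective normal form has to be constructed, time is not rescaled, and neither a Dulac function nor the Poincar\'e--Bendixson theorem is needed. The three cases are settled without knowing the flow on the edges, which enters only to identify the boundary as a heteroclinic cycle.

The cancellation in~\eqref{key} relies on the form~\eqref{diff} of the payoff differences. We have not examined whether a similar energy exists for nonlinear fines or for models with an additional anti-corruption strategy.

\end{document}
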